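# Unique Disjointness on Small Sets: A Square-Root Law and Its Collapse under Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unique disjointness matrix keeps its exponential nonnegative rank when a constant is added to every entry. We ask whether this stability persists when the rows and columns are both restricted to small sets, and show that it does not.

Let $M$ be the matrix with entries $(1-|a\cap b|)^2$, where $a$ and $b$ range over the $\ell$-subsets of $[n]$. For $\ell\to\infty$ and $\ell=n^{o(1)}$, we prove that its nonnegative rank is $\binom n\ell^{1/2+o(1)}$. A lower bound of $\binom n\ell^{\Omega(1)}$ holds for all $\ell\le n/\operatorname{polylog}(n)$. Both lower bounds apply to every nonnegative matrix that agrees with $M$ on the pairs with $|a\cap b|\le1$. In contrast, adding any $\varepsilon\in(0,1]$ to the entries of $M$ lowers its nonnegative rank to at most $(2/\varepsilon)^{O(\ell)}n^6$.

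For $\ell=\lfloor\log n\rfloor$ this gives a pair of polyhedra, with an integer slack matrix, that has polynomial-size approximate extended formulations for every fixed ratio above 1, while its smallest exact formulation has size $n^{(1/2+o(1))\log n}$.

## 1 Introduction

### 1.1 Context

The *nonnegative rank* $\operatorname{rank}_+(A)$ is the least number of nonnegative rank-one matrices that sum to $A$. For slack matrices it measures the size of extended formulations [Yannakakis, 1991]. For $1\le\ell\le n/2$, let $M=M_{n,\ell}$ be given by

$$M(a,b)=(1-|a\cap b|)^2,\qquad a,b\in\binom{[n]}{\ell}.$$

An *$\ell$-unique disjointness matrix* is any nonnegative matrix with these rows and columns that equals 1 when $a\cap b=\emptyset$ and 0 when $|a\cap b|=1$. The *shift* $M+\varepsilon$ is obtained by adding $\varepsilon$ to every entry. It is the matrix that governs $(1+\varepsilon)$-approximate formulations.

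Braun, Fiorini, Pokutta and Steurer [2012] strengthened the corruption lemma of Razborov [1992] so that it tolerates shifts. For $\ell\le(n+1)/4$, their lemma gives the lower bound $2^{\Omega(\ell)}$ both for $M$ and for each constant shift of $M$. In their Question 22 they consider sets of size $n^{1-\gamma}$, and observe that the exponent in such a lemma cannot exceed $O(\ell)$.

The trivial upper bound is $\binom n\ell=2^{\Theta(\ell\log(n/\ell))}$. For $\ell=o(n)$ there is therefore room for $M$ and its shifts to behave differently, although corruption treats them alike. This is the question we study: *on small sets, is the hardness of unique disjointness still stable under shifts?*

### 1.2 Previous Work

For sets of unrestricted size, the shift by $\rho-1$ has nonnegative rank $2^{\Omega(n/\rho)}$ [Braverman and Moitra, 2013, Braun and Pokutta, 2016]. Without a shift, Kaibel and Weltge [2015] proved the covering bound $1.5^n$, which Sergeev [2026] showed to be essentially tight for coverings. When only one of the two sets is small, Lee et al. [2015] and Sinha [2018] obtained bounds that grow with the universe, and Sinha's bounds tolerate constant shifts.

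When both sets are small, the usual methods stop at $2^{O(\ell)}n^{O(1)}$. Disjointness then has a randomized protocol of cost $O(\ell)$ [Håstad and Wigderson, 2007], and the support of $M$ can be covered by $2^{O(\ell)}n^2$ rectangles. Sinha [2018, Section 2.1] remarks that one might hope for nonnegative rank about $\binom n\ell$, and that common information cannot prove it. The closest lower bound we know is due to Kushilevitz and Weinreb [2009]. They used an adversary argument to show that the promise problem with $\ell=\log n$ needs $\tilde\Omega(\log^2n)$ bits of *deterministic communication*.

We use several existing ideas. Measuring a rectangle by the rank of a test matrix is due to Razborov [1990], who also used the disjointness matrix of small sets. Gál [2001] applied this measure to span programs. Our extension to larger $\ell$ uses spread families, as in Alweiss et al. [2021], and the theorem of Park and Pham [2024]. Perfect hashing was applied to extended formulations by Kaibel et al. [2012]. The gradual elimination of candidates in Section 4 is modeled on the Håstad–Wigderson protocol.

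### 1.3 Contribution

- **Lower bounds beyond corruption.** Every $\ell$-unique disjointness matrix has nonnegative rank at least $n^{\lceil\ell/2\rceil}/(2e\ell)^\ell$. If $\lfloor n/\ell\rfloor\ge C\log^{40}(2\ell)$ for a suitable constant $C$, its nonnegative rank is $\binom n\ell^{\Omega(1)}$ (Theorem 5). This includes $\ell=n^{1-\gamma}$ for fixed $\gamma>0$ and large $n$. It also sharpens the bound of Kushilevitz and Weinreb to the optimal $\Omega(\log^2n)$.

- **A factorization of square-root size.** We show that $\operatorname{rank}_+(M)\le(2\ell)^{O(\ell)}n^{\lceil\ell/2\rceil+1}\log^2n$ (Theorem 7). For $\ell\to\infty$ with $\ell=n^{o(1)}$, the nonnegative rank is thus $\binom n\ell^{1/2+o(1)}$, the square root of the value hoped for.

- **Collapse under shifts.** For $0<\varepsilon\le1$ we have $\operatorname{rank}_+(M+\varepsilon)\le(2/\varepsilon)^{O(\ell)}n^6$ (Theorem 8). So no argument that tolerates a constant shift can prove more than $2^{O(\ell)}n^{O(1)}$.

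Together with the corruption bound, these results say that for $\lfloor n/\ell\rfloor\ge C\log^{40}(2\ell)$,

$$\log\operatorname{rank}_+(M+\varepsilon)=\begin{cases}\Theta(\ell\log(n/\ell))&\text{if }\varepsilon=0,\\ \Theta(\ell+\log n)&\text{if }\varepsilon>0\text{ is fixed.}\end{cases}$$

### 1.4 Outline

Section 2 contains the rank estimates behind the lower bounds. Section 3 treats $M$, and Section 4 treats its shifts. Section 5 translates the results into extended formulations, and Section 6 lists open questions.

Logarithms are binary, and $[E]$ is the indicator of $E$. Products of matrices are entrywise. Nonnegative rank is subadditive, is submultiplicative under such products, and is at most the number of distinct rows.

## 2 Measuring Rectangles by Rank

Put $q=\lfloor n/\ell\rfloor\ge2$. Fix $\ell$ disjoint blocks of size $q$ in $[n]$, and let $U$ be their union. A *transversal* is a set consisting of one element from each block. Let $D(a,b)=[a\cap b=\emptyset]$ be the disjointness matrix of the transversals. It is the $\ell$-th Kronecker power of the adjacency matrix of the complete graph $K_q$. Hence it has rank $q^\ell$, and all its singular values are at least 1.

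Call a rectangle $\mathcal A\times\mathcal B$ of transversals *clean* if it contains no pair with $|a\cap b|=1$. Let $R(q,\ell)$ be the largest rank of $D[\mathcal A,\mathcal B]$ over all clean rectangles.

**Lemma 1.** *Every $\ell$-unique disjointness matrix has nonnegative rank at least $q^\ell/R(q,\ell)$.*

*Proof.* Restrict the matrix to transversals, and write it as $\sum_{i=1}^ru_i(a)v_i(b)$ with $u_i,v_i\ge0$. The support of each term is a clean rectangle. Since the matrix equals 1 on disjoint pairs,

$$D(a,b)=\sum_{i=1}^ru_i(a)\,D(a,b)\,v_i(b).$$

The $i$-th summand is the restriction of $D$ to a clean rectangle, with rescaled rows and columns. Comparing ranks gives $q^\ell\le rR(q,\ell)$. □

A clean rectangle can have large rank. For even $\ell$, match the blocks in pairs, fix a bijection within each pair, and take all transversals that respect these bijections. The resulting rectangle is clean and has rank $q^{\ell/2}$. For small $\ell$ this example is nearly extremal.

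**Lemma 2.** $R(q,\ell)\le e^\ell(q\ell)^{\lfloor\ell/2\rfloor}$.

*Proof.* Let $\mathcal A\times\mathcal B$ be clean, and fix linear orders on $U$ and $\mathcal B$. We count the distinct rows of $D[\mathcal A,\mathcal B]$. Given $a\in\mathcal A$, start with $K=\emptyset$. As long as some member of $\mathcal B$ meets $a$ and avoids $K$, perform the following round.

1. Let $x$ be the least element of $a$ that lies in a member of $\mathcal B$ avoiding $K$.
2. Let $b$ be the first member of $\mathcal B$ that contains $x$ and avoids $K$.
3. Choose $y\in(a\cap b)\setminus\{x\}$, which exists by cleanness, and add $x$ and $y$ to $K$.

Each round adds two new elements of $a$, so the number $j$ of rounds is at most $\lfloor\ell/2\rfloor$. At the end, a member of $\mathcal B$ avoids $a$ if and only if it avoids $K$. Thus $K$ determines the row of $a$.

The elements chosen in step 1 increase from round to round. The set $b$ in step 2 depends only on $x$ and the current $K$. Consequently the final $K$ is determined by the *set* of chosen elements $x$, together with the position of each $y$ in its set $b$. The number of distinct rows is therefore at most

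$$\sum_{j\le\lfloor\ell/2\rfloor}\binom{q\ell}{j}\ell^j\le(q\ell)^{\lfloor\ell/2\rfloor}\sum_{j\ge0}\frac{\ell^j}{j!}.\qquad\square$$

Lemma 2 pays a factor $\ell$ in each round, and gives nothing once $\ell$ exceeds $\sqrt n$. For larger sets we use the following case of the expectation threshold theorem.

**Theorem 3** (Park and Pham [2024])**.** *There is an absolute constant $K_0$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set $W$, each of size at most $\ell$. Suppose that a uniformly random subset of $W$ contains a member of $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ of subsets of $W$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*

$$\sum_{G\in\mathcal G}p^{|G|}\le\frac12,\qquad\text{where }p=\frac1{K_0\log(2\ell)}.$$

In particular, the members of $\mathcal G$ are nonempty.

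**Lemma 4.** *There is an absolute constant $C$ such that $R(q,\ell)\le q^{\ell-\ell/400}$ whenever $q\ge C\log^{40}(2\ell)$.*

*Proof.* Let $p$ be as in Theorem 3, and put $\kappa=q^{1/4}$ and $\eta=2/(p\sqrt\kappa)$. We take $C$ large enough that

$$48e\eta\le q^{-1/10}\qquad\text{and}\qquad12\le q^{1/800}.\tag{1}$$

Fix a clean rectangle on which $D$ has rank $R=R(q,\ell)$.

First we pass to spread families. Consider all quadruples $(\mathcal A,\mathcal B,S,T)$ such that $\mathcal A\times\mathcal B$ is a nonempty subrectangle, $D[\mathcal A,\mathcal B]$ is square and nonsingular, every member of $\mathcal A$ contains $S$, and every member of $\mathcal B$ contains $T$. Choose one that maximizes $N\kappa^{|S|+|T|}$, where $N=|\mathcal A|=|\mathcal B|$. With $s=\max(|S|,|T|)$ we have $R\le Nq^{s/2}$ and $N\le q^{\ell-s}$, so $R^2\le Nq^\ell$. It therefore suffices to prove

$$N\le q^{\ell-\ell/200}.\tag{2}$$

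A nonsingular matrix has no zero row or column. Hence members of $\mathcal A$ avoid $T$, members of $\mathcal B$ avoid $S$, and all intersections $a\cap b$ lie in $W=U\setminus(S\cup T)$. Any nonempty set of rows of $D[\mathcal A,\mathcal B]$ forms a nonsingular submatrix with suitable columns. Maximality thus gives

$$|\{a\in\mathcal A:G\subseteq a\}|\le\kappa^{-|G|}N\qquad\text{for all }G\subseteq W,\tag{3}$$

and the same holds for $\mathcal B$.

Second, we divide $W$ between the two sides. For $x\in W$ let

$$\mathcal A_x=\{a\setminus(S\cup\{x\}):x\in a\in\mathcal A\},\qquad\mathcal B_x=\{b\setminus(T\cup\{x\}):x\in b\in\mathcal B\}.$$

By cleanness, every member of $\mathcal A_x$ meets every member of $\mathcal B_x$. So a subset of $W$ cannot contain a member of $\mathcal A_x$ while its complement contains a member of $\mathcal B_x$. At least one of the two families therefore satisfies the hypothesis of Theorem 3. Let $Y$ be the set of $x$ for which $\mathcal A_x$ does, and let $X=W\setminus Y$.

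Call a row $a$ *heavy* if $|a\cap Y|>\ell/4$, and a column $b$ *heavy* if $|b\cap X|>\ell/4$. On $\mathcal A\times\mathcal B$ we have

$$D(a,b)=[(a\cap Y)\cap b=\emptyset]\cdot[a\cap(b\cap X)=\emptyset].$$

Delete the heavy rows and columns. The first factor then has at most $2^\ell q^{\ell/4}$ distinct rows, and the second has at most that many distinct columns. What remains has rank at most $4^\ell q^{\ell/2}$. If fewer than $N/3$ rows and fewer than $N/3$ columns are heavy, then $N\le3\cdot4^\ell q^{\ell/2}$, and (2) follows from (1). By symmetry we may now assume that at least $N/3$ rows are heavy.

Third, we show that many heavy rows have short descriptions. For $x\in Y$, let $\mathcal G_x$ be the family that Theorem 3 provides for $\mathcal A_x$. Say that a set $w$ *suggests* $x$ if $|G\cap w|\ge|G|/2$ for some $G\in\mathcal G_x$. This property is monotone in $w$. By (3), a uniformly random $a\in\mathcal A$ suggests a given $x$ with probability at most

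$$\sum_{G\in\mathcal G_x}2^{|G|}\kappa^{-|G|/2}=\sum_{G\in\mathcal G_x}(p\eta)^{|G|}\le\frac\eta2.$$

By Markov's inequality, at most $N/6$ rows suggest more than $3\eta q\ell$ elements. So at least $N/6$ rows are heavy and suggest at most $3\eta q\ell$ elements.

Let $a$ be such a row, and let $w$ be a uniformly random subset of $a$. For each $x\in a\cap Y$, some member of $\mathcal G_x$ is contained in $a\setminus\{x\}$. Hence, with probability at least $1/4$, the set $w$ omits $x$ and suggests it. Some choice of $w$ therefore omits and suggests at least $j=\lceil\ell/16\rceil$ elements of $a$. After enlarging $w$ inside $a$, we may assume that $|a\setminus w|=j$ and that $w$ suggests all of $a\setminus w$. Since $w\subseteq a$, it suggests at most $3\eta q\ell$ elements.

There are at most $2^\ell q^{\ell-j}$ choices for $w$. Given $w$, there are at most $(3e\eta q\ell/j)^j\le(48e\eta q)^j$ choices for $a\setminus w$. By (1),

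$$N\le6\cdot2^\ell q^\ell(48e\eta)^j\le12^\ell q^{\ell-\ell/160}\le q^{\ell-\ell/200}.$$

This proves (2). □

## 3 The Unshifted Matrix

### 3.1 Lower Bounds

**Theorem 5.** *Let $1\le\ell\le n/2$, let $q=\lfloor n/\ell\rfloor$, and let $A$ be an $\ell$-unique disjointness matrix.*

*(i) $\operatorname{rank}_+(A)\ge n^{\lceil\ell/2\rceil}/(2e\ell)^\ell$.*

*(ii) If $q\ge C\log^{40}(2\ell)$, with $C$ as in Lemma 4, then $\operatorname{rank}_+(A)\ge q^{\ell/400}\ge\binom n\ell^{1/800}$.*

*Proof.* Lemmas 1 and 2 give the bound $q^{\lceil\ell/2\rceil}/(e^\ell\ell^{\lfloor\ell/2\rfloor})$. Part (i) follows because $q\ge n/(2\ell)$. Part (ii) follows from Lemmas 1 and 4, since $\binom n\ell\le(en/\ell)^\ell\le q^{2\ell}$ in this range. □

Consider a deterministic protocol of cost $c$ that decides disjointness of $\ell$-sets under the promise $|a\cap b|\le1$. Its acceptance matrix is an $\ell$-unique disjointness matrix of nonnegative rank at most $2^c$. For $\ell=\lfloor\log n\rfloor$, part (i) gives $c\ge(1/2-o(1))\log^2n$. Sending one of the sets costs $O(\log^2n)$ bits, so this is optimal up to a constant factor.

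### 3.2 A Factorization of Square-Root Size

We now show that the exponent $\ell/2$ is correct up to an additive constant. The construction handles two coordinates for the price of one. It uses matched-pair rectangles like the one described before Lemma 2, and we first carry it out for words.

**Lemma 6.** *Let $m\ge1$, let $\mathbb F$ be a field of order $f$ with $4m\le f\le8m$, and let $V$ be a nonzero vector space over $\mathbb F$ with $v$ elements. For $a,b\in V^{2m}$, let $t(a,b)$ be the number of positions in which $a$ and $b$ agree. Then*

$$\operatorname{rank}_+\big((1-t)^2\big)\le(2m)^{O(m)}v^{m+1}.$$

*Proof.* Group the positions into $m$ pairs, and let $t_k\in\{0,1,2\}$ count the agreements in pair $k$. Put $\beta=1/f$ and $\eta=1/(f-1)$.

Let $d_1,d_2\in V$ be the two entries of $a-b$ in pair $k$, and let $\xi\colon V\to\mathbb F$ be a uniformly random linear form. Define

$$\begin{aligned}
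F_k&=(1-\beta)^{-2}\;\mathbb P[\xi(d_1)\ne0\text{ and }\xi(d_2)\ne0],\\
G_k&=(1-\beta)^{-1}\;\mathbb P[\text{exactly one of }\xi(d_1),\xi(d_2)\text{ is zero}],\\
H_k&=\eta\sum_{\gamma\in\mathbb F\setminus\{0\}}[d_2=\gamma d_1].
\end{aligned}$$

For each of the $v$ choices of $\xi$, the indicator matrices of the first two events have at most $f^2$ distinct rows. The event $d_2=\gamma d_1$ says that a $V$-valued function takes the same value on $a$ and on $b$, so it is a disjoint union of $v$ rectangles. Thus each of $F_k,G_k,H_k$ has nonnegative rank at most $f^2v$. Their values are as follows.

| $(d_1,d_2)$ | $t_k$ | $F_k$ | $G_k$ | $H_k$ |
|---|---|---|---|---|
| linearly independent | 0 | $1$ | $2\beta$ | $0$ |
| both nonzero and proportional | 0 | $1+\eta$ | $0$ | $\eta$ |
| exactly one zero | 1 | $0$ | $1$ | $0$ |
| both zero | 2 | $0$ | $0$ | $1$ |

The table yields

$$F_k-H_k=1-t_k,\qquad(1-2\beta)F_k+G_k+H_k=1.\tag{4}$$

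Put $y_k=[t_k=2]$. Since $\eta\le1/m$, the table also shows that

$$E_k:=\frac1mF_k-H_k+y_k\ge0.\tag{5}$$

The matrices $E_k$ and $y_k$ depend only on pair $k$, so their nonnegative ranks are at most $v^2$. The nonnegative rank of $t_k$ is at most $2v$.

A *monomial on* $I\subseteq[m]$ is a product that contains exactly one of $F_k,G_k,H_k$ for each $k\in I$. Every nonnegative combination of monomials on $I$ has nonnegative rank at most $c^{|I|}$, where $c=3f^2v$. We write $F_I=\prod_{k\in I}F_k$, and similarly $H_I$.

Expand $\prod_k(1-t_k)$, and group the terms of degree at least two by their two smallest indices. Combined with $(1-t)^2=1-t+t(t-1)$, this gives

$$(1-t)^2=\prod_k(1-t_k)+2\sum_iy_i+\sum_{i<j}t_it_j\Big(2-\prod_{k>j}(1-t_k)\Big).\tag{6}$$

By (4), the first product equals $\sum_{I\subseteq[m]}(-1)^{|I|}H_IF_{[m]\setminus I}$. Each odd set is uniquely of the form $\{i\}\cup I$ with $|I|$ even and $i<\min I$, where $\min\emptyset=m+1$. In the term of that odd set, substitute $-H_i=E_i-F_i/m-y_i$ from (5). We obtain

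$$\prod_k(1-t_k)=\Psi+\sum_i(E_i-y_i)\Phi_i,$$

where

$$\Psi=\sum_{|I|\text{ even}}\Big(1-\frac{\min I-1}{m}\Big)H_IF_{[m]\setminus I},\qquad
\Phi_i=\sum_{\substack{|I|\text{ even}\\ \min I>i}}H_IF_{[m]\setminus(I\cup\{i\})}.$$

Equation (6) now reads

$$(1-t)^2=\Psi+\sum_iE_i\Phi_i+\sum_iy_i(2-\Phi_i)+\sum_{i<j}t_it_j\Big(2-\prod_{k>j}(F_k-H_k)\Big).\tag{7}$$

The matrices $\Psi$ and $\Phi_i$ are nonnegative combinations of monomials on $[m]$ and on $[m]\setminus\{i\}$, respectively. To handle the two differences in (7), note that by (4), for every $I\subseteq[m]$,

$$2=2\prod_{k\in I}\big((1-2\beta)F_k+G_k+H_k\big).$$

In this expansion each monomial on $I$ has coefficient at least $2(1-2\beta)^m\ge1$. The expansions of $\Phi_i$ and $\prod_{k>j}(F_k-H_k)$ have all coefficients at most 1. Both differences are therefore nonnegative combinations of monomials, on $m-1$ and on at most $m-2$ indices, respectively.

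It follows from (7) that the nonnegative rank is at most

$$c^m+2mv^2c^{m-1}+4\binom m2v^2c^{m-2}=(2m)^{O(m)}v^{m+1}.\qquad\square$$

**Theorem 7.** *For $1\le\ell\le n/2$,*

$$\operatorname{rank}_+(M_{n,\ell})\le(2\ell)^{O(\ell)}\,n^{\lceil\ell/2\rceil+1}\log^2n.$$

*In particular, if $\ell\to\infty$ and $\ell=n^{o(1)}$, then $\operatorname{rank}_+(M_{n,\ell})=\binom n\ell^{1/2+o(1)}$.*

*Proof.* A random map $[n]\to[\ell]$ is injective on a given $\ell$-set with probability at least $e^{-\ell}$. By the union bound, some family of $\lceil e^\ell\ell\ln n\rceil$ maps contains, for each $\ell$-set $a$, a map $h_a$ that is injective on $a$. Partition $M$ into rectangles according to the pair $(h_a,h_b)$.

In the rectangle of a pair $(h,h')$, the fibers of $x\mapsto(h(x),h'(x))$ divide $[n]$ into at most $\ell^2$ cells. Each cell contains at most one element of $a$ and at most one element of $b$. Subdivide the rectangle according to the cells met by $a$ and the cells met by $b$. This creates at most $\ell^{2\ell}$ parts.

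Within a part, the cells met by both sets are fixed, and there are at most $\ell$ of them. The number $|a\cap b|$ counts those cells in which the two sets have the same element.

Put $m=\lceil\ell/2\rceil$, and let $f\in[4m,8m]$ be a power of two. Embed $[n]$ in a vector space $V$ over $\mathbb F_f$ with $|V|\le fn$. Encode each set by its elements in the common cells, and pad to length $2m$ with symbols that differ between rows and columns. Up to repeated rows and columns, the part becomes a submatrix of the matrix in Lemma 6. Summing over all parts proves the upper bound.

The last assertion follows from Theorem 5(i), because $\log\binom n\ell=(1+o(1))\ell\log n$ when $\ell=n^{o(1)}$. □

## 4 The Shifted Matrix

A cheap randomized protocol does not by itself give a small factorization, because sampling its coins changes the entries of the matrix. We avoid this difficulty by attaching a quadratic penalty to the runs that take too long. A small family of hash functions then computes the expectation exactly, and the shift pays for the penalty.

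**Theorem 8.** *For $1\le\ell\le n/2$ and $0<\varepsilon\le1$,*

$$\operatorname{rank}_+(M_{n,\ell}+\varepsilon)\le(2/\varepsilon)^{O(\ell)}\,n^6.$$

*Proof.* Write $t=|a\cap b|$. Call a matrix *elementary* if it is a nonnegative combination of the matrices $[S\subseteq a][T\subseteq b]$ with $|S|,|T|\le2$. Grouping the terms by $S$ shows that an elementary matrix has nonnegative rank at most $n^2$. The matrices $1$, $t$ and $\binom t2$ are elementary.

We first fix the parameters. Put $\delta=\varepsilon/1000$. Let $L=\lceil\log\ell\rceil$ if $\lceil\log\ell\rceil^3\le\delta\ell$. Otherwise let $L=0$, and note that then $\ell=O(\delta^{-2})$. Let $B_L$ be the least power of two that is at least $\ell^2/\delta$. For $0\le k\le L$ set

$$B_k=2^{k-L}B_L,\qquad\mu_k=\frac{\ell^2}{B_k},\qquad\theta_k=\frac{\ell}{(k+1)^2},\qquad c_k=\frac8{\theta_k}.$$

In both cases $B_0\le\ell\,\delta^{-O(1)}$, $\mu_0\le2\delta\ell$ and $\mu_L\le\delta$. Using $\sum_{k\ge0}(k+1)^22^{-k}=12$, we get

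$$\sum_{k<L}\theta_k\le2\ell,\qquad\sum_{k<L}c_k\le8\delta,\qquad\sum_{k<L}c_k\mu_k\le192\delta.\tag{8}$$

In particular, $\mu_k\le\theta_k/2$ for $k<L$.

Choose $h\colon[n]\to\{0,1\}^{\log B_L}$ uniformly from a 4-wise independent family. Polynomials of degree at most three over a binary field give such a family of size at most $(2\max(n,B_L))^4$. The *level-$k$ bucket* of $x$ is given by the first $\log B_k$ bits of $h(x)$. Let $s_k$ count the pairs $(x,y)\in a\times b$ that share a level-$k$ bucket, and define

$$\Gamma_h=\frac{(s_L-1)(s_L-2)}2+\sum_{k<L}c_k(s_k-\mu_k)^2.$$

We claim that for every fixed $h$,

$$\operatorname{rank}_+(\Gamma_h)\le\delta^{-O(\ell)}n^2.\tag{9}$$

Consider the following deterministic protocol. The players first announce how many of their elements lie in each level-0 bucket. There are at most $\binom{B_0+\ell}{\ell}^2=\delta^{-O(\ell)}$ outcomes. At level $k<L$, they know both counts in every bucket that meets both sets, and hence they know $s_k$. If $s_k>\theta_k$, they stop. Otherwise they announce how the counts in these buckets split at level $k+1$.

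A bucket with counts $i,j\ge1$ can split in $(i+1)(j+1)\le4^{ij}$ ways. So the step from level $k$ has at most $4^{s_k}\le4^{\theta_k}$ outcomes. By (8), the protocol partitions the matrix into $\delta^{-O(\ell)}$ rectangles.

On a rectangle that reaches level $L$, the matrix $\Gamma_h$ is a nonnegative constant. Now take a rectangle on which the protocol stops at level $k<L$. There $s_0,\dots,s_k$ are constant. For $j>k$, the difference $s_k-s_j$ counts the pairs that share a bucket at level $k$ but not at level $j$, so it is elementary. The matrices $s_j^2$ and $\binom{s_L}2$ are elementary as well. We have

$$\begin{aligned}
\frac{(s_L-1)(s_L-2)}2&=\Big(1+\binom{s_L}2+(s_k-s_L)\Big)-s_k,\\
(s_j-\mu_j)^2&=\big(s_j^2+\mu_j^2+2\mu_j(s_k-s_j)\big)-2\mu_js_k\qquad(k<j<L).
\end{aligned}$$

By (8), the constants subtracted here contribute at most $2s_k$ in total, after weighting by the $c_j$. The penalty at level $k$ covers them, because $s_k>\theta_k\ge2\mu_k$ gives

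$$c_k(s_k-\mu_k)^2\ge c_ks_k^2/4\ge2s_k.$$

Thus $\Gamma_h$ agrees with an elementary matrix on this rectangle. This proves (9).

It remains to average over $h$. Fix $k$ and put $\beta=1/B_k$. The difference $s_k-t$ is a weighted sum of collision indicators of unordered pairs of distinct elements. These indicators are pairwise independent and have mean $\beta$. The pairs inside $a\cap b$ have weight 2, and the other pairs that occur have weight 1. So the weights sum to $\ell^2-t$, and their squares sum to $\ell^2+t^2-2t$. It follows that

$$\mathbb E[s_k-\mu_k]=(1-\beta)t,\qquad\mathbb E\big[(s_k-\mu_k)^2\big]=(1-\beta)(\mu_k+t^2-2\beta t).\tag{10}$$

For quadratic polynomials in $t$, let $\preceq$ denote comparison of coefficients in the basis $1,t,\binom t2$. By (10),

$$\mathbb E\big[(s_k-\mu_k)^2\big]\preceq\mu_k+t+2\binom t2.$$

At level $L$ we have $\beta\le\mu_L\le\delta$. Expanding around $\mu_L$ therefore gives

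$$\mathbb E\,\frac{(s_L-1)(s_L-2)}2\preceq1-(1-3\delta)t+\binom t2.$$

Together with (8), these bounds yield

$$\mathbb E\,\Gamma_h\preceq(1+192\delta)-(1-11\delta)t+(1+16\delta)\binom t2.$$

On the other hand, $M+\varepsilon=(1+1000\delta)-t+2\binom t2$. Hence

$$M+\varepsilon-\frac{\mathbb E\,\Gamma_h}{1-11\delta}$$

has nonnegative coefficients in this basis, and is elementary. The theorem follows from (9) and the size of the hash family. □

**Corollary 9.** *Fix $\varepsilon>0$. For $1\le\ell\le n/4$ we have $\log\operatorname{rank}_+(M_{n,\ell}+\varepsilon)=\Theta(\ell+\log n)$, with constants depending on $\varepsilon$.*

*Proof.* The upper bound is Theorem 8, with one extra rank-one term if $\varepsilon>1$. Lemma 1 of Braun et al. [2012], applied as in their Theorem 6, gives the lower bound $2^{c\ell-O(\log(2\ell))}$ for some $c=c(\varepsilon)>0$.

For the dependence on $n$, fix disjoint sets of $\ell-1$ elements for the two sides and vary the last element over the rest of $[n]$. This gives a submatrix of order $n-2\ell+2$ that is a constant matrix minus the identity. Its rank is at least $n/2$. □

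For sufficiently small shifts, the lower bounds of Theorem 5 survive up to a factor $O(\ell\log n)$.

**Proposition 10.** *Let $q=\lfloor n/\ell\rfloor\ge2$ and $N=q^\ell$. If $0\le\varepsilon\le1/(4N^2)$, then*

$$\operatorname{rank}_+(M_{n,\ell}+\varepsilon)=\Omega\Big(\frac{N}{R(q,\ell)\log N}\Big).$$

*Proof.* Increasing $\varepsilon$ costs one rank-one term, so we may assume $\varepsilon=1/(4N^2)$. Restrict to transversals, and take an optimal factorization $\sum_{i=1}^ru_i(a)v_i(b)$. Then $r\le N$. Scale the factors so that $\max u_i=1$, which gives $v_i\le\ell^2+1$.

For each $i$ and each integer $k\ge0$, consider the rectangle

$$\{a:2^{-k-1}<u_i(a)\le2^{-k}\}\times\{b:v_i(b)\ge2^{k+1}\varepsilon\}.$$

The $i$-th term exceeds $\varepsilon$ on this rectangle, so the rectangle is clean. For fixed $i$ these rectangles are disjoint, only $O(\log N)$ of them are nonempty, and the $i$-th term is at most $2\varepsilon$ outside their union.

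Let $M'$ be the sum of all terms, each restricted to its rectangles. As in Lemma 1, the entrywise product $DM'$ has rank $O(rR(q,\ell)\log N)$. It differs from $(1+\varepsilon)D$ by at most $2r\varepsilon$ in each entry, and hence by at most $1/2$ in operator norm. The singular values of $D$ are at least 1, so $DM'$ has rank $N$. □

## 5 Approximate Extended Formulations

Identify sets with their 0/1 vectors. The sparse version of the correlation pair of Braun et al. [2012] is

$$\begin{aligned}
P_\ell&=\operatorname{conv}\{bb^\top:|b|\le\ell\},\\
Q_\ell&=\{x\in\mathbb R^{n\times n}:\langle2\operatorname{diag}(a)-aa^\top,x\rangle\le1\text{ whenever }|a|\le\ell\}.
\end{aligned}$$

For $\rho\ge1$, let $\operatorname{xc}_\rho(P_\ell,Q_\ell)$ be the least number of inequalities in an extended formulation of a polyhedron between $P_\ell$ and $\rho Q_\ell$. By the factorization theorem for pairs [Braun et al., 2015], this number differs by at most one from the nonnegative rank of the slack matrix, whose entries are $(1-|a\cap b|)^2+\rho-1$.

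**Corollary 11.** *Let $\ell=\lfloor\log n\rfloor$.*

*(i) $\operatorname{xc}_1(P_\ell,Q_\ell)=n^{(1/2+o(1))\log n}$.*

*(ii) $\operatorname{xc}_{1+\varepsilon}(P_\ell,Q_\ell)\le n^{O(\log(2/\varepsilon))}$ for $0<\varepsilon\le1$.*

*Proof.* The slack matrix contains $M_{n,\ell}+\rho-1$. It is also a submatrix of $M_{n+2\ell,\ell}+\rho-1$, as one sees by padding rows and columns with two disjoint supplies of new elements. Apply Theorems 7 and 8. □

The exact slacks here are integers, and (ii) relaxes each of them by an arbitrarily small constant. The matching polytope behaves differently: adding a constant below one to its odd-set slacks leaves the nonnegative rank exponential [Braun and Pokutta, 2015].

Question 24 of Braun et al. [2012] asks, among other things, whether a protocol that computes an approximate slack matrix in expectation can be converted into one for the exact matrix. The optimal cost of such a protocol is the logarithm of the nonnegative rank, up to an additive constant [Faenza et al., 2015]. Corollary 11 shows that the conversion can raise the cost from $O(\log n)$ to $\Omega(\log^2n)$, even for an integer matrix and an arbitrarily small constant shift.

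## 6 Open Questions

**Question 12.** *Does the exponent $1/2$ persist when $\ell$ is a fixed power of $n$? Can the polylogarithmic restriction in Theorem 5(ii) be removed?*

**Question 13.** *For fixed $\ell$, the growth exponent of $\operatorname{rank}_+(M_{n,\ell})$ lies between $\lceil\ell/2\rceil$ and $\lceil\ell/2\rceil+1$. What is its value?*

**Question 14.** *How does $\operatorname{rank}_+(M_{n,\ell}+\varepsilon)$ behave between the ranges of Theorem 8 and Proposition 10? In particular, is it at most $2^{O(\ell)}\operatorname{poly}(n/\varepsilon)$ for $0<\varepsilon\le1$?*
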